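\documentclass[10pt]{article}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,natbib,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\ceil}[1]{\lceil#1\rceil}
\newcommand{\up}[1]{^{(#1)}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xs}{x^\star}
\newcommand{\fs}{f^\star}

\title{Local ModVR: Optimal Distributed Learning\\with a Sample-Independent Number of Bits}
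\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local MixVR reaches the statistical rate of smooth convex learning in a number of rounds that depends on the number of workers $M$ but not on the sample size $N$. Its messages, however, are real vectors, and the precision they need grows with $N$. We ask whether the number of \emph{bits} can be independent of $N$ too, and show that it can. For $N\gtrsim M^3$, our method, Local ModVR, attains the optimal rate in $\R^d$ in three rounds with linear speedup. Each worker uploads at most $6d+2$ bits in expectation, one worker broadcasts $O(d\log M)$ bits, and with probability $0.99$ all workers finish with exactly the same model. Neither strong convexity nor shared randomness is used, and both bit counts are optimal up to constants. The small chance of disagreement is essential: agreement with certainty costs $\Omega(d\log N)$ bits.
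\end{abstract}

\section{Introduction}
The cost of distributed training is usually measured in synchronization rounds. With $N$ samples split among $M$ workers, the best excess loss for smooth convex problems is of order $1/\sqrt N$, and Minibatch Accelerated SGD (ASGD) reaches it in about $N^{1/4}$ rounds \citep{lan,dekel}. \citet{mixvr} showed that when the sample losses are smooth, $O(M)$ rounds of their method, Local MixVR, suffice however large $N$ is.

A round carries real vectors, and a more accurate model needs more digits. The sample size has thus left the round count but remains in the length of the messages. This raises a question:
\begin{center}
\emph{Can $M$ workers arrive at one common, statistically optimal model\\by exchanging a number of bits that stays bounded as $N\to\infty$?}
\end{center}

At first sight they cannot. If $f(x)=\frac12\norm{x-\theta}^2$, a model with excess loss $1/\sqrt N$ locates $\theta$ to within $O(N^{-1/4})$, so describing it takes $\Omega(d\log N)$ bits. But the model never has to be described in full. Each worker owns $N/M$ samples and already knows the leading digits of $\theta$, so in this example it is enough to send the trailing ones.

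For a general convex loss this argument fails. Two workers' solutions can be a constant distance apart along flat directions, while in other directions rounding errors must be as small as $N^{-1/4}$. These directions are unknown, they change from point to point, and every intermediate scale can occur. No digit is known in advance to be shared, and none is known to be disposable.

\begin{table}[t]
\centering\small
\caption{\small Total communication for excess loss $O(1/\sqrt N)$ when $L,D,\sigma=\Theta(1)$ and $M\le O(N^{1/3})$. Rows marked $*$ attain this rate up to logarithms. Charter treats non-smooth losses with sub-Gaussian noise, and its $\tilde O$ hides logarithms of $N$.}
\label{tab:main}
\begin{tabular}{lccc}
\toprule
\textbf{Method} & \textbf{Rounds} & \textbf{Upload per worker} & \textbf{Broadcast}\\
\midrule
Minibatch ASGD \citep{lan} & $O(N^{1/4})$ & $O(dN^{1/4})$ reals & $O(dN^{1/4})$ reals\\
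\citet{cutkosky}$^*$ & $O(\log N)$ & $O(d\log N)$ reals & $O(d\log N)$ reals\\
Charter \citep{salgia}$^*$ & $\tilde O(d)$ & $\tilde O(d^2)$ bits & not counted\\
Local MixVR \citep{mixvr} & $O(M)$ & $O(dM)$ reals & $O(dM)$ reals\\
\midrule
Lower bound (\cref{thm:lower}) & any & $\Omega(d)$ bits on average & $\Omega(d\log M)$ bits\\
Local ModVR (\cref{thm:main}) & $3$ & $6d+2$ bits & $O(d\log M)$ bits\\
\bottomrule
\end{tabular}
\end{table}

We answer the question positively with Local ModVR, which rests on three coding techniques:
\begin{itemize}
\item \textbf{Barrier freezing:} The model is fixed one coordinate at a time. A logarithmic barrier lets each worker find, from its own data, which binary digits of that coordinate matter. Fifteen bits then settle the coordinate, whatever its scale.
\item \textbf{Proximal refinement:} Before freezing, the workers agree on a small neighborhood through proximal steps whose communication costs decay geometrically.
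\item \textbf{Modular pooling:} A worker sends its gradient modulo a random power of two, and the receiver fills in the rest from its own gradient.
\end{itemize}

\paragraph{Our Contributions:}
\begin{itemize}
\item \textbf{Sharing a Model Without Describing It.} A good model can be turned into one of comparable loss, held identically by all workers, by a single broadcast of $O(d\log M)$ bits (\cref{thm:share}). The length does not depend on the sample size, the accuracy or the smoothness constant.
\item \textbf{Sample-Independent Bit Complexity.} Local ModVR matches the rate and the parallel time of Local MixVR with $O(Md)$ bits in total (\cref{thm:main}). To our knowledge, no earlier method for general smooth convex losses ends with a common optimal model after a number of bits that is bounded in $N$.
\item \textbf{Matching Limits.} The upload and broadcast costs in \cref{tab:main} are optimal. The dependence on $N$ returns if agreement must be certain, or if the model can be read off the messages (\cref{thm:lower}).
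\end{itemize}

\paragraph{Related Work.}
Our optimization skeleton is known. It is SVRG \citep{svrg} on fresh samples \citep{frostig}, with the anchor gradient computed in parallel and the inner loop run on one machine \citep{lee,wang,cutkosky}. It is known to need few rounds: \citet{lee} obtain a constant number for well-conditioned finite sums, and the doubly logarithmic schedule we use parallels that of \citet{song}. These distributed methods exchange real vectors.

When the local functions are unrelated, accuracy $\eps$ requires $\Omega(d\log(1/\eps))$ bits \citep{tsitsiklis,korhonen}, so a common data distribution is essential here. \citet{salgia} prove $\tilde\Theta(d^2)$ bounds per worker for non-smooth losses and a server without data. \citet{acharya} pass a sparsified iterate from machine to machine. Their hand-offs can have length independent of $N$, but the machines work in sequence, and the cost of sending the final model grows with $N$.

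Decoding with side information goes back to \citet{wz}. The works closest to ours are \citet{davies} and \citet{mayekar}, who apply it to mean estimation. We borrow their lattice colorings and modulo quantizers, the random rotation of \citet{suresh}, and the randomized telescoping sum of \citet{rhee}. Those quantizers need the receiver to hold a vector close to the sender's, relative to the desired precision. This holds for gradients at a common point, but not for models. Rounding on a randomly shifted grid is a standard tool of replicable learning \citep{ilps}, where agreement is paid for with extra samples and shared randomness. Our lower bounds adapt known arguments for mean estimation \citep{braverman,barnes,davies}.

\paragraph{Settings.}
The goal is to minimize $f(x):=\E_{z\sim\mathcal D}f(x;z)$ over $\R^d$. Each of $M\ge2$ workers may draw $n=N/M$ independent samples from $\mathcal D$, evaluate their gradients, toss private coins and compute with real numbers. Worker $1$ is the \emph{leader}. A \emph{round} consists of local computation followed either by uploads to the leader or by one broadcast from it. Each message is a word of a binary prefix-free code, which may depend on the sender and on earlier broadcasts. A broadcast is counted once. At the end, worker $i$ outputs $x\up i_{\rm out}$. An \emph{$(\eps,\delta)$-protocol} satisfies, on every instance,
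\[
\E f(x\up1_{\rm out})-\min f\le\eps,\qquad \Pr\big[x\up1_{\rm out}=\dots=x\up M_{\rm out}\big]\ge1-\delta .
\]
Its \emph{parallel time} is the length of the longest chain of gradient evaluations that must be done in sequence. Local MixVR evaluates every sample twice and has parallel time $2n$.

\paragraph{Assumptions.}
We use the assumptions of \citet{mixvr}, with known $L,D,\sigma>0$.

\textbf{Convexity:} Every $f(\cdot;z)$ is convex, and $f$ has a minimizer $\xs$ with $\norm{\xs}\le D$.

\textbf{Bounded Variance:} $\E\norm{\nabla f(x;z)-\nabla f(x)}^2\le\sigma^2$ for all $x$.

\textbf{Smoothness:} Every $\nabla f(\cdot;z)$ is $L$-Lipschitz.

\textbf{Notation:} We write $\fs=f(\xs)$ and $\Delta(x)=f(x)-\fs$. Floors, medians and residues of vectors are taken coordinatewise. In formal statements, $O(\cdot)$ hides only absolute constants.

\section{Local ModVR}
The method alternates between three components.
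\begin{enumerate}
\item[I.] \textbf{Model Sharing.} The leader turns its current model into an anchor that all workers hold exactly.
\item[II.] \textbf{Modular Pooling.} A group of workers estimates the gradient at the anchor and uploads its low-order digits.
\item[III.] \textbf{Local Variance Reduction.} The leader improves its model, using the pooled gradient as a control variate.
\end{enumerate}

\paragraph{I. Model Sharing.}
The leader holds a point $x$ with expected excess loss at most $\eps$. Given a sample budget $m$ and a failure probability $\delta$, set for $k\ge0$
\[
u_k=\frac{2^{23}\,64^kM^3}{\delta^2},\qquad
\lambda_k=\frac{u_k\eps}{D^2},\qquad
\rho_k^2=\frac{2^{-k}D^2}{u_k},\qquad
h_k=\frac{\rho_k}{\sqrt d},\qquad
\kappa_k=\frac{4^{-k}\delta}{72M}.
\]
Let $P_k=\ceil{1/\kappa_k}$, and let $J$ be the least $k\ge0$ with $u_k\ge m$ or $2^k\ge d$.

\textbf{Refinement.} The leader first sends a coarse rounding $y_0$ of $x$. This point may be a very poor model. Its role is to define a common strongly convex problem, the first in the sequence
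\[
F_k(\cdot):=f(\cdot)+\tfrac{\lambda_k}2\norm{\cdot-y_k}^2 .
\]
Every worker estimates the minimizer of $F_k$ and rounds it to a finer grid. The estimation error shrinks like $1/\lambda_k$, whereas the affordable rounding error shrinks only about like $1/\sqrt{\lambda_k}$. Hence the rounded points differ less and less, and become ever cheaper to reconcile. To reconcile them, fix a coloring $\chi_k$ of $\Z^d$, with as few colors as possible, in which distinct points at squared distance at most $2^{1-k}d$ have different colors. The leader sends only the color of its point.

\textbf{Freezing.} Refinement alone would need about $\log N$ levels, each with a new random shift to be sent. We stop it after at most $\ceil{\log_2d}$ levels and finish with a step that has no preferred scale. Suppose the first $j-1$ coordinates are fixed, and let $\cE_{j-1}$ be the affine subspace they define. Every worker approximately minimizes
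\begin{equation}\label{eq:barrier}
\Phi_j(v,v'):=F_J(v)+F_J(v')-\gamma\ln(v'_j-v_j),\qquad v,v'\in\cE_{j-1},\quad v'_j>v_j,\qquad \gamma:=\eps/d .
\end{equation}
The barrier pushes $v_j$ and $v'_j$ apart until the loss resists, so $[v_j,v'_j]$ is an interval of acceptable values for coordinate $j$. Because of the logarithm, an \emph{additive} error in $\Phi_j$ causes only a \emph{multiplicative} error in the width of this interval. All workers therefore know its width up to a constant factor, and its position up to a constant number of widths, however narrow it is (\cref{lem:barrier}). A constant number of bits then identifies a dyadic rational inside it.

To minimize \eqref{eq:barrier} we use the composite SGD of \cref{lem:composite}. Its smooth part is $f(v)+f(v')$, with one sample evaluated at both points. It starts at $(y_J,y_J)$ and runs for $T=\floor{m/d}$ steps of size $\min\{1/(2L),\,r/(2\sigma\sqrt T)\}$, where $r=6D/\sqrt{u_J}$.

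The leader runs all of \cref{alg:share} first and concatenates what it sends into one broadcast. The other workers then run it on their own copies of $y_k$ and $\cE_j$, reading the broadcast piece by piece. Every SGD run uses fresh samples.

\begin{algorithm}[t]
\caption{$\textsc{Share}(x,\eps,m,\delta)$, as run by worker $i$}\label{alg:share}
\begin{algorithmic}[1]\small
\State The leader sends $y_0=h_0\floor{x/h_0}$
\For{$k=0,\dots,J-1$}\Comment{refinement}
\State $w_k\up i\gets$ result of $T_k=\floor{2^{-k-1}m}$ SGD steps on $F_k$ from $y_k$ (\cref{lem:prox})
\State The leader sends a uniform $\xi_k\in\{0,1/P_k,\dots,1-1/P_k\}$
\State $q\up i\gets\floor{w_k\up i/h_{k+1}+\xi_k\mathbf 1}$; the leader sends the color $\chi_k(q\up1)$
\State $y_{k+1}\gets h_{k+1}\cdot(\text{the point of that color nearest to }q\up i)$
\EndFor
\State \textbf{if} $u_J\ge m$ \textbf{then return} $y_J$; \textbf{else} set $\cE_0=\R^d$
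\For{$j=1,\dots,d$}\Comment{freezing}
\State $(v,v')\gets$ result of composite SGD on $\Phi_j$; \ $\alpha\up i\gets v_j$, \ $\ell\up i\gets v'_j-v_j$
\State The leader sets $\mathsf e=\floor{\log_2\ell\up1}$, $\mathsf a=\ceil{\alpha\up1/2^{\mathsf e}}$ and sends $\mathsf e\bmod2^5$, $\mathsf a\bmod2^{10}$
\State Decode $\mathsf e$, then $\mathsf a$, as the integers with these residues nearest to $\log_2\ell\up i$ and $\alpha\up i/2^{\mathsf e}$
\State $\cE_j\gets\{v\in\cE_{j-1}:v_j=\mathsf a2^{\mathsf e}\}$
\EndFor
\State \textbf{return} the unique point of $\cE_d$
\end{algorithmic}
\end{algorithm}

\paragraph{II. Modular Pooling.}
At a common anchor, the workers' minibatch gradients may be far larger than their differences, so only their trailing digits are informative. For an integer $v$, let $[v]_b$ be its residue modulo $2^b$ in $[-2^{b-1},2^{b-1})$; in particular $[v]_0=0$. Let $W$ be an orthogonal matrix with entries of magnitude at most $\sqrt{2/d}$, such as the Hartley matrix $W_{jl}=(\cos+\sin)(2\pi jl/d)/\sqrt d$.

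In \cref{alg:pool}, a random rotation spreads the noise over the coordinates. A random number of transmitted digits keeps the bias small at constant expected length. The resulting variance is governed by a third moment, which the gradients need not have, and a median of three minibatches supplies it.

\begin{algorithm}[t]
\caption{$\textsc{Pool}(\cG,m)$, for a group $\cG\ni1$ whose members hold anchors $\bar x\up i$}\label{alg:pool}
\begin{algorithmic}[1]\small
\State The leader appends $d$ fresh random signs $\varsigma$ to its previous broadcast
\State $U\gets W\operatorname{diag}(\varsigma)$, \ $h\gets\sigma/\sqrt{md}$, \ $H\gets\ceil{\log_2M}$
\For{$i\in\cG$ \textbf{in parallel}}
\State Compute gradients $g^{i,1},g^{i,2},g^{i,3}$ at $\bar x\up i$ on three fresh minibatches of size $m$
\State $q^{i,a}\gets\floor{Ug^{i,a}/h+\xi^{i,a}}$ with independent uniform $\xi^{i,a}\in[0,1)^d$
\State $c^i\gets\operatorname{median}(q^{i,1},q^{i,2},q^{i,3})$, \ $r^i\gets q^{i,1}-c^i$; draw $b_i\ge1$ with $\Pr[b_i=b]=2^{-b}$
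\State If $i\ne1$, upload $b_i$ in unary, $c^i\bmod2^{b_i}$ in binary, and $r^i$ in signed unary
\EndFor
\State With $v^i=c^i-c^1$, set $X^i\gets2^{b_i}([v^i]_{b_i}-[v^i]_{b_i-1})\,\mathbf 1\{b_i\le H\}$\Comment{needs only the residues}
\State \textbf{return} $\hat g=hU^\top\big(c^1+\frac1{|\cG|}\sum_{i\in\cG}(X^i+r^i)\big)$ at the leader
\end{algorithmic}
\end{algorithm}

\paragraph{III. Local Variance Reduction.}
The leader runs projected SGD on the ball of radius $D$ (\cref{lem:sgd}), with directions
\begin{equation}\label{eq:vr}
\nabla f(w_t;z_t)-\nabla f(\bar x\up1;z_t)+\hat g .
\end{equation}
As in the drift correction of Local MixVR, each sample is evaluated at a local point and at a synchronized one. The noise that remains is controlled by the excess losses of the two points.

\paragraph{Local ModVR.}
\Cref{alg:main} runs stages $s=0,\dots,S$ with
\begin{gather*}
m_s=\floor{2^{s-S}n/12},\qquad M_s=\ceil{2^{s-S-1}M},\qquad \eps_s=C\,2^{S-s}(A+B+\phi_s),\\
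A:=\frac{LD^2}n,\qquad B:=\frac{\sigma D}{\sqrt N},\qquad \phi_s:=\frac{LD^2}{n}\Big(\frac{\sigma\sqrt n}{LD}\Big)^{2^{-s}},
\end{gather*}
where $C$ is a large absolute constant. The groups $\cG_1,\dots,\cG_S$ have sizes $M_s$ and share only the leader. They exist because $\sum_{s=1}^S(M_s-1)<M$. The stepsizes are given in \cref{app:loss}.

\begin{algorithm}[t]
\caption{Local ModVR}\label{alg:main}
\begin{algorithmic}[1]\small
\State \textbf{Input:} $S\ge1$ and $\delta$. Set $\delta_s=M^{-4}$ for $s<S$, and $\delta_S=\delta$
\State $x_0\gets$ result of $m_0$ steps of plain projected SGD at the leader
\State $\{\bar x_0\up i\}_i\gets\textsc{Share}(x_0,\eps_0,m_0,\delta_0)$\Comment{broadcast}
\For{$s=1,\dots,S$}
\State $\hat g\gets\textsc{Pool}(\cG_s,m_s)$ at the anchors $\bar x_{s-1}\up i$\Comment{upload}
\State $x_s\gets$ result of $m_s$ steps of projected SGD at the leader, with directions \eqref{eq:vr}
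\State $\{\bar x_s\up i\}_i\gets\textsc{Share}(x_s,\eps_s,m_s,\delta_s)$\Comment{broadcast}
\EndFor
\State \textbf{return} $\bar x_S\up i$ at worker $i$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Pooled Stochastic Noise]\label{lem:pool}
Suppose the anchors in \cref{alg:pool} are all equal with probability at least $1-M^{-4}$. Then each upload has expected length at most $6d+2$, and with $C_0=10^5$,
\[
\E\norm{\hat g-\nabla f(\bar x\up1)}^2\le\frac{C_0\,\sigma^2}{|\cG|\,m}.
\]
\end{lemma}

\begin{theorem}[Model Sharing]\label{thm:share}
Let $\delta\in(0,1)$, $m\ge1$ and $\eps\ge\max\{LD^2/m,\ \sigma D/\sqrt{Mm}\}$. Suppose the leader holds a random point $x$ with $\norm x\le D$ and $\E\Delta(x)\le\eps$. Then \cref{alg:share} uses one broadcast of $O(d\log(M/\delta))$ bits, and at most $2m$ samples and $3m$ gradient evaluations per worker. The leader's output has expected excess loss at most $10\eps$, and with probability at least $1-\delta$ every worker outputs that same point.
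\end{theorem}

\begin{remark}\label{rem:efficient}
\Cref{thm:share} uses convexity and smoothness only of $f$, not of the sample losses. We do not claim that the colorings can be decoded in polynomial time. They can be avoided by multiplying $u_0$ by $d^6$ and taking $J=0$. The same proof then gives $O(d\log(Md/\delta))$ bits, still independent of $N$. In that variant each gradient evaluation comes with $O(d)$ arithmetic operations, since the proximal step for the barrier reduces to one quadratic equation.
\end{remark}

\begin{theorem}\label{thm:main}
Let $S\ge1$, $n\ge12\cdot2^S$ and $\delta\in(0,1)$. Local ModVR is an $(\eps,\delta)$-protocol with
\[
\eps=O\bigg(\frac{\sigma D}{\sqrt N}+\frac{LD^2}n+\frac{LD^2}n\Big(\frac{\sigma\sqrt n}{LD}\Big)^{2^{-S}}\bigg).
\]
It uses $2S+1$ rounds and parallel time at most $2n$. Each worker uploads at most one message, of expected length at most $6d+2$, and the leader broadcasts $O(Sd\log M+d\log(1/\delta))$ bits in total. In particular:
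\begin{enumerate}
\item[(i)] If $N\ge(LD/\sigma)^2M^3$, then $S=1$ gives $\eps=O(\sigma D/\sqrt N)$.
\item[(ii)] If $n\ge24\log_2M$, then $S=\max\{1,\ceil{\log_2\log_2M}\}$ gives $\eps=O(\sigma D/\sqrt N+LD^2/n)$.
\end{enumerate}
\end{theorem}

\begin{remark}
With $R$ rounds of $K=n/R$ samples, the bound for Local MixVR is $O\big(\frac{LD^2}{n}+\frac{\tilde\sigma D}{\sqrt KR}+\frac{\tilde\sigma D}{\sqrt N}\big)$, where $\tilde\sigma\ge\sigma$. Part (ii) is at least as good for every $R$, and for fixed $\delta$ it uses $O(Md)$ bits in total. Part (i) covers the regime $M\le O(N^{1/4})$ emphasized by \citet{mixvr}.
\end{remark}

\section{Lower Bounds}
The next result allows any number of rounds, unlimited computation and shared randomness. Let $B_\uparrow$ and $B_\downarrow$ be the worst-case expected total lengths of all uploads and of all broadcasts.

\begin{theorem}\label{thm:lower}
Let $\eps\le LD^2/40$, $\delta\le1/4$ and $n\ge(\sigma/(LD))^2$. Every $(\eps,\delta)$-protocol satisfies
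\[
\text{(a)}\quad B_\uparrow\ge\frac d2\Big(\frac{\sigma^2D^2}{160\,n\eps^2}-1\Big),\qquad\qquad
\text{(b)}\quad B_\downarrow\ge\frac d4\log_2\frac{\sigma D}{64\,\eps\sqrt n}-1 .
\]
If $\delta=0$, or if the leader's output is a function of the messages and the coins, then also
\[
\text{(c)}\quad B_\uparrow+B_\downarrow\ge\frac d4\log_2\frac{LD^2}{35\,\eps}-1 .
\]
\end{theorem}

\begin{remark}
Take $\eps=O(\sigma D/\sqrt N)$ and $M$ larger than a constant. Then (a) gives $\Omega(Md)$ and (b) gives $\Omega(d\log M)$, matching \cref{thm:main}(i) for fixed $\delta$. For fixed $L,D,\sigma$, part (c) gives $\Omega(d\log N)$. It applies to every quantized version of Local MixVR or Minibatch ASGD whose final model is computed from the transmitted vectors. Decoding with local data, and tolerating rare disagreement, are therefore both necessary.
\end{remark}

\section{Conclusions and Future Work}
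For smooth convex learning from a common distribution, the whole communication cost can be made independent of the sample size. Once $N\gtrsim M^3$, the optimal cost is $\Theta(d)$ uploaded bits per worker and $\Theta(d\log M)$ broadcast bits, although the model that the workers agree on can take $\Omega(d\log N)$ bits to describe.

The results are theoretical, and the constants in the broadcast length and in the loss are large. Three questions remain. The broadcast in \cref{thm:main}(ii) exceeds the lower bound by a factor $\log\log M$. The efficient variant in \cref{rem:efficient} broadcasts $O(d\log d)$ extra bits per stage. Finally, we have not determined the best dependence on $\delta$.

\begin{thebibliography}{99}\small
\bibitem[Acharya et~al.(2019)]{acharya} J.~Acharya, C.~De~Sa, D.~Foster, K.~Sridharan. Distributed learning with sublinear communication. \emph{ICML}, 2019.
\bibitem[Barnes et~al.(2020)]{barnes} L.~Barnes, Y.~Han, A.~\"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{JMLR}, 2020.
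\bibitem[Braverman et~al.(2016)]{braverman} M.~Braverman, A.~Garg, T.~Ma, H.~Nguyen, D.~Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}, 2016.
\bibitem[Cutkosky and Busa-Fekete(2018)]{cutkosky} A.~Cutkosky, R.~Busa-Fekete. Distributed stochastic optimization via adaptive SGD. \emph{NeurIPS}, 2018.
\bibitem[Dahan et~al.(2026)]{mixvr} T.~Dahan, B.~Hamoud, R.~Reshef, M.~Jaggi, K.~Y.~Levy. Local MixVR: Breaking the communication-sample dependence in distributed learning. arXiv:2606.01128, 2026.
\bibitem[Davies et~al.(2021)]{davies} P.~Davies, V.~Gurunathan, N.~Moshrefi, S.~Ashkboos, D.~Alistarh. New bounds for distributed mean estimation and variance reduction. \emph{ICLR}, 2021.
\bibitem[Dekel et~al.(2012)]{dekel} O.~Dekel, R.~Gilad-Bachrach, O.~Shamir, L.~Xiao. Optimal distributed online prediction using mini-batches. \emph{JMLR}, 2012.
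\bibitem[Frostig et~al.(2015)]{frostig} R.~Frostig, R.~Ge, S.~Kakade, A.~Sidford. Competing with the empirical risk minimizer in a single pass. \emph{COLT}, 2015.
\bibitem[Impagliazzo et~al.(2022)]{ilps} R.~Impagliazzo, R.~Lei, T.~Pitassi, J.~Sorrell. Reproducibility in learning. \emph{STOC}, 2022.
\bibitem[Johnson and Zhang(2013)]{svrg} R.~Johnson, T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NeurIPS}, 2013.
\bibitem[Korhonen and Alistarh(2021)]{korhonen} J.~Korhonen, D.~Alistarh. Towards tight communication lower bounds for distributed optimisation. \emph{NeurIPS}, 2021.
\bibitem[Lan(2012)]{lan} G.~Lan. An optimal method for stochastic composite optimization. \emph{Math.\ Program.}, 2012.
\bibitem[Lee et~al.(2015)]{lee} J.~Lee, Q.~Lin, T.~Ma, T.~Yang. Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity. arXiv:1507.07595, 2015.
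\bibitem[Mayekar et~al.(2021)]{mayekar} P.~Mayekar, A.~T.~Suresh, H.~Tyagi. Wyner--Ziv estimators: Efficient distributed mean estimation with side information. \emph{AISTATS}, 2021.
\bibitem[Nesterov(2004)]{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[Rhee and Glynn(2015)]{rhee} C.-H.~Rhee, P.~Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper.\ Res.}, 2015.
\bibitem[Salgia et~al.(2025)]{salgia} S.~Salgia, N.~Pavlovic, Y.~Chi, Q.~Zhao. Characterizing the accuracy-communication-privacy trade-off in distributed stochastic convex optimization. arXiv:2501.03222, 2025.
\bibitem[Song et~al.(2020)]{song} C.~Song, Y.~Jiang, Y.~Ma. Variance reduction via accelerated dual averaging for finite-sum optimization. \emph{NeurIPS}, 2020.
\bibitem[Suresh et~al.(2017)]{suresh} A.~T.~Suresh, F.~Yu, S.~Kumar, H.~B.~McMahan. Distributed mean estimation with limited communication. \emph{ICML}, 2017.
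\bibitem[Tsitsiklis and Luo(1987)]{tsitsiklis} J.~Tsitsiklis, Z.-Q.~Luo. Communication complexity of convex optimization. \emph{J.\ Complexity}, 1987.
\bibitem[Wang et~al.(2017)]{wang} J.~Wang, W.~Wang, N.~Srebro. Memory and communication efficient distributed stochastic optimization with minibatch-prox. \emph{COLT}, 2017.
\bibitem[Wyner and Ziv(1976)]{wz} A.~Wyner, J.~Ziv. The rate-distortion function for source coding with side information at the decoder. \emph{IEEE Trans.\ Inf.\ Theory}, 1976.
\end{thebibliography}

\appendix
\section{Consequences of Smoothness}
Every convex $L$-smooth $g$ satisfies \citep[Theorem 2.1.5]{nesterov}
\[
\norm{\nabla g(x)-\nabla g(y)}^2\le2L\big(g(x)-g(y)-\ip{\nabla g(y)}{x-y}\big).
\]
Adding this to the same inequality with $x$ and $y$ exchanged shows that $x\mapsto x-\eta\nabla g(x)$ is nonexpansive for $0\le\eta\le1/L$. Taking $y=\xs$, with $g=f$ and with $g=f(\cdot;z)$, gives
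\begin{equation}\label{eq:self}
\norm{\nabla f(x)}^2\le2L\Delta(x),\qquad \E\norm{\nabla f(x;z)-\nabla f(\xs;z)}^2\le2L\Delta(x).
\end{equation}
By smoothness, Young's inequality and \eqref{eq:self}, for all $y$ and $p$,
\begin{equation}\label{eq:near}
\Delta(y)\le\Delta(p)+\ip{\nabla f(p)}{y-p}+\tfrac L2\norm{y-p}^2\le2\Delta(p)+L\norm{y-p}^2 .
\end{equation}

\section{Auxiliary Inequalities}
\begin{lemma}\label{lem:count}
For $\tau>0$, at most $(e(2\tau+1))^d$ points of $\Z^d$ have $\norm v_1\le\tau d$. The binary logarithm of the number of colors of $\chi_k$ is at most $(2k+5)2^{-k}d$.
\end{lemma}
\begin{proof}
For $0<\omega<1$,
\[
\#\{v:\norm v_1\le\tau d\}\le\omega^{-\tau d}\sum_{v\in\Z^d}\omega^{\norm v_1}=\omega^{-\tau d}\Big(\frac{1+\omega}{1-\omega}\Big)^d .
\]
The choice $\omega=\tau/(\tau+1)$ gives the first claim. Integer vectors have $\norm v_1\le\norm v^2$, so greedy coloring along an enumeration of $\Z^d$ needs at most $\#\{v:\norm v_1\le2^{1-k}d\}$ colors. Take $\tau=2^{1-k}$ and $\omega=2^{-k-1}$, and use $\log_2\frac{1+\omega}{1-\omega}\le\log_2(1+4\omega)\le6\omega$.
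\end{proof}

\begin{lemma}[Barrier intervals]\label{lem:barrier}
For a pair $w=(v,v')$ that is feasible in \eqref{eq:barrier}, define
\[
\ell(w)=v'_j-v_j,\qquad G(w)=F_J(v)+F_J(v')-2\min_{\cE_{j-1}}F_J,\qquad \Gamma(w)=\Phi_j(w)-\min\Phi_j .
\]
\begin{enumerate}
\item[(i)] $G(w)\le2\Gamma(w)+2\gamma$.
\item[(ii)] If $\Gamma(w)\le\gamma$ and $\Gamma(\tilde w)\le\gamma$, then the convex hull of $[v_j,v'_j]\cup[\tilde v_j,\tilde v'_j]$ has length at most $2^8\min\{\ell(w),\ell(\tilde w)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
All minima are attained, by strong convexity. Up to an additive constant, $\Phi_j=G-\gamma\ln\ell$.

(i) Let $p$ minimize $F_J$ on $\cE_{j-1}$. The midpoint of $w$ and $(p,p)$ has width $\ell(w)/2$, and by convexity its value of $G$ is at most $G(w)/2$. Hence $\min\Phi_j\le\Phi_j(w)-G(w)/2+\gamma\ln2$.

(ii) Form a pair $\hat w$ from whichever of $v,\tilde v$ has the smaller $j$th coordinate and whichever of $v',\tilde v'$ has the larger. Then $\ell(\hat w)$ is the length of the hull. Each of the four points has nonnegative excess over $\min_{\cE_{j-1}}F_J$, so by (i), $G(\hat w)\le G(w)+G(\tilde w)\le G(w)+4\gamma$. Now $\Phi_j(w)\le\Phi_j(\hat w)+\gamma$ yields $\ln(\ell(\hat w)/\ell(w))\le5$. The same holds for $\tilde w$, and $e^5<2^8$.
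\end{proof}

\section{Convergence Bounds}
The three bounds in this section are standard in kind. We prove them in the forms we need.

\begin{lemma}\label{lem:prox}
Let $p$ minimize $f+\frac\lambda2\norm{\cdot-y}^2$. Let $w_0=y$ and $w_t=w_{t-1}-\frac{\nabla f(w_{t-1};z_t)+\lambda(w_{t-1}-y)}{L+\lambda t}$. For $T\ge1$,
\[
\E\norm{w_T-p}^2\le\frac{L\norm{y-p}^2}{4\lambda T}+\frac{\sigma^2}{\lambda^2T}.
\]
\end{lemma}
\begin{proof}
Put $a_t=L+\lambda t$ and let $\zeta_t$ be the gradient noise. Since $\nabla f(p)=\lambda(y-p)$,
\[
a_t(w_t-p)=a_{t-1}\Big(w_{t-1}-p-\frac{\nabla f(w_{t-1})-\nabla f(p)}{a_{t-1}}\Big)-\zeta_t .
\]
By nonexpansiveness, $a_t^2\E\norm{w_t-p}^2\le a_{t-1}^2\E\norm{w_{t-1}-p}^2+\sigma^2$. Sum over $t$ and use $a_T^2\ge\max\{4L\lambda T,\lambda^2T^2\}$.
\end{proof}

\begin{lemma}[Composite SGD; cf.\ \citealp{lan}]\label{lem:composite}
Let $\Phi=g+\psi$ have minimizer $w^*$, where $g$ is convex and $L$-smooth and $\psi$ is proper, closed and convex. From any $w_0$, let
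\[
w_{t+1}=\arg\min_w\Big\{\ip{g_t}{w}+\psi(w)+\tfrac1{2\eta}\norm{w-w_t}^2\Big\},
\]
where $\eta\le1/(2L)$ and $g_t$ is a conditionally unbiased estimate of $\nabla g(w_t)$ with variance at most $\nu^2$. The output $\bar w=\frac1T\sum_{t=1}^Tw_t$ satisfies $\E\Phi(\bar w)-\Phi(w^*)\le\frac{\norm{w_0-w^*}^2}{2\eta T}+\eta\nu^2$.
\end{lemma}
\begin{proof}
Let $\zeta_t=g_t-\nabla g(w_t)$. Smoothness and Young's inequality give the first line below, and strong convexity of the subproblem gives the second:
\begin{align*}
\Phi(w_{t+1})&\le g(w_t)+\ip{g_t}{w_{t+1}-w_t}+\psi(w_{t+1})+\tfrac1{2\eta}\norm{w_{t+1}-w_t}^2+\eta\norm{\zeta_t}^2\\
&\le g(w_t)+\ip{g_t}{w^*-w_t}+\psi(w^*)+\tfrac1{2\eta}\big(\norm{w_t-w^*}^2-\norm{w_{t+1}-w^*}^2\big)+\eta\norm{\zeta_t}^2 .
\end{align*}
The first three terms of the last line have expectation at most $\Phi(w^*)$. Average over $t$ and apply Jensen's inequality.
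\end{proof}

\begin{lemma}\label{lem:sgd}
Let $w_1=0$ and let $w_{t+1}$ be the projection of $w_t-\eta g_t$ onto the ball of radius $D$. Suppose that, conditionally on the past,
\[
\norm{\E_tg_t-\nabla f(w_t)}\le\beta,\qquad \E_t\norm{g_t}^2\le6L\Delta(w_t)+\nu^2,
\]
where $\beta$ and $\nu$ are determined before the run and $\E\nu^2\le\bar\nu^2$. With $\eta=\min\{\frac1{6L},\frac D{\bar\nu\sqrt m}\}$, the output $\bar w=\frac1m\sum_{t=1}^mw_t$ satisfies
\[
\E\Delta(\bar w)\le\frac{6LD^2}m+\frac{2\bar\nu D}{\sqrt m}+4D\,\E\beta .
\]
\end{lemma}
\begin{proof}
Since $\norm{w_t-\xs}\le2D$,
\[
\E_t\norm{w_{t+1}-\xs}^2\le\norm{w_t-\xs}^2-(2\eta-6L\eta^2)\Delta(w_t)+4\eta D\beta+\eta^2\nu^2 .
\]
As $2\eta-6L\eta^2\ge\eta$, summing gives $\E\Delta(\bar w)\le D^2/(\eta m)+\eta\bar\nu^2+4D\,\E\beta$.
\end{proof}

\section{Agreement Bound}
\begin{proof}[Proof of \cref{thm:share}]
Objects without a worker index are the leader's. We use one observation twice. As long as worker $i$ has decoded everything correctly, its next SGD run solves the same problem as the leader's, on fresh samples, and so has the same conditional law.

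\paragraph{Step 1: loss during refinement.}
Let $p_k$ minimize $F_k$, and put $p_{-1}=x$. We show by induction that for $0\le k\le J$,
\begin{equation}\label{eq:chain}
\E\norm{y_k-p_{k-1}}^2\le4\rho_k^2,\qquad \E F_k(p_k)-\fs\le\eps\Big(1+2\sum_{l=0}^k2^{-l}\Big)\le5\eps .
\end{equation}
The first bound holds for $k=0$ because $\norm{y_0-x}\le\rho_0$. At each level it implies the second, since
\[
F_k(p_k)\le f(p_{k-1})+\tfrac{\lambda_k}2\norm{y_k-p_{k-1}}^2,\qquad \lambda_k\rho_k^2=2^{-k}\eps ,
\]
where $\E\Delta(p_{-1})\le\eps$, and $f(p_{k-1})\le F_{k-1}(p_{k-1})$ for $k\ge1$.

Now let $k<J$. The second bound gives $\E\norm{p_k-y_k}^2\le10\eps/\lambda_k=10D^2/u_k$. Also $m>u_k\ge2^{k+1}$, so $T_k\ge2^{-k-2}m$. Apply \cref{lem:prox}, using $LD^2\le\eps m$, $\sigma^2D^2\le\eps^2Mm$ and $M\ge2$:
\begin{equation}\label{eq:est}
\E\norm{w_k-p_k}^2\le(10+4M)\frac{2^kD^2}{u_k^2}\le\frac{1152\,M4^k}{u_k}\,\rho_{k+1}^2\le\kappa_k^2\rho_{k+1}^2 .
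\end{equation}
The last step uses $1152\cdot72^2<2^{23}$. Since $\norm{y_{k+1}-w_k}\le\rho_{k+1}$, the first bound of \eqref{eq:chain} follows at level $k+1$.

\paragraph{Step 2: agreement during refinement.}
Fix $i\ne1$ and $k<J$. On the event that worker $i$ holds the leader's $y_k$, put $a=(w_k\up i-w_k)/h_{k+1}$ and $v=q\up i-q\up1$. Off this event, put $a=v=0$. By the observation and \eqref{eq:est}, $\E\norm a^2\le4d\kappa_k^2$, and hence $\E\norm a_1\le2d\kappa_k$.

The shift $\xi_k$ is independent of the event and of both SGD outputs, on which we now condition. Hermite's identity gives $\E\floor{t+\xi_k}=\floor{P_kt}/P_k$ for every real $t$. The sign of $v_j$ never opposes that of $a_j$, so $\E|v_j|\le|a_j|+\kappa_k$. Also $|v_j|\le|a_j|+1$. Thus $\E v_j^2\le a_j^2+2|a_j|+\kappa_k$, and after removing the conditioning, $\E\norm v^2\le9d\kappa_k$.

If $\norm v^2\le2^{-k-1}d$, every other point of the leader's color is more than $2\norm v$ away from $q\up1$, so decoding succeeds. By Markov's inequality, worker $i$ first errs at level $k$ with probability at most $18\cdot2^k\kappa_k=2^{-k}\delta/(4M)$. The sum over $i$ and $k$ is at most $\delta/2$.

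If $u_J\ge m$, the procedure stops here and $\lambda_J\ge L$. Then \eqref{eq:near} and \eqref{eq:chain} give $\E\Delta(y_J)\le2(\E F_J(p_J)-\fs)\le10\eps$. In Steps 3 and 4 we therefore assume $u_J<m$. In that case $2^J\ge d$, so
\begin{equation}\label{eq:uJ}
m>u_J\ge2^{23}d^6M^3/\delta^2,\qquad T\ge m/(2d).
\end{equation}

\paragraph{Step 3: loss during freezing.}
Let $V_j=\min_{\cE_j}F_J-\fs$, and let $\Gamma_j$ be the optimization error of the leader's pair for $\Phi_j$. We have $\E V_0\le5\eps$, and we show by induction that for $1\le j\le d$,
\begin{equation}\label{eq:freeze}
\E\Gamma_j\le\frac{\gamma\delta}{2Md},\qquad \E V_j\le5\eps+3j\gamma\le8\eps .
\end{equation}
Let $w^*$ minimize $\Phi_j$. Since $f\ge\fs$, \cref{lem:barrier}(i) gives
\[
\tfrac{\lambda_J}2\norm{w^*-(y_J,y_J)}^2\le2V_{j-1}+G(w^*)\le2V_{j-1}+2\gamma .
\]
So the expected squared initial distance is at most $36\eps/\lambda_J=r^2$. \Cref{lem:composite} with $\nu^2=2\sigma^2$, followed by \eqref{eq:uJ}, yields
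\[
\E\Gamma_j\le\frac{Lr^2}T+\frac{2\sigma r}{\sqrt T}\le\eps\Big(\frac{72d}{u_J}+17\sqrt{\frac{Md}{u_J}}\Big)\le\frac{\eps\delta}{2Md^2},
\]
which is the first bound. Since $2^{\mathsf e}\le\ell\up1$, the value $\mathsf a2^{\mathsf e}$ lies in the leader's interval. Hence $\cE_j$ meets the segment between the leader's $v$ and $v'$. By convexity and \cref{lem:barrier}(i),
\[
V_j\le\max\{F_J(v),F_J(v')\}-\fs\le V_{j-1}+G(v,v')\le V_{j-1}+2\Gamma_j+2\gamma .
\]
This gives the second bound. The leader's output has excess loss at most $V_d$, and $\E V_d\le8\eps$.

\paragraph{Step 4: agreement during freezing.}
Call $(i,j)$ bad if worker $i$ holds the leader's $y_J$ and $\cE_{j-1}$ but its pair has optimization error above $\gamma$. Here $i=1$ is allowed. By the observation, \eqref{eq:freeze} and Markov's inequality, some $(i,j)$ is bad with probability at most $\delta/2$.

Suppose that refinement succeeded and nothing is bad. If worker $i$ has decoded the first $j-1$ coordinates, then \cref{lem:barrier}(ii) and $\ell\up1<2^{\mathsf e+1}$ give
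\[
|\mathsf e-\log_2\ell\up i|<9<2^4,\qquad |\mathsf a-\alpha\up i/2^{\mathsf e}|\le2^8\ell\up1/2^{\mathsf e}<2^9 .
\]
So it decodes coordinate $j$ as well. The total failure probability is at most $\delta$.

\paragraph{Step 5: resources.}
We have $\norm{y_0/h_0}_1\le d(\sqrt{u_0}+1)$, so by \cref{lem:count} the point $y_0$ takes $O(d\log(M/\delta))$ bits. The colors take at most $J+\sum_{k\ge0}(2k+5)2^{-k}d=J+14d$ bits. The shifts take $O(J^2+J\log(M/\delta))$ bits, where $J\le\ceil{\log_2d}$. Freezing takes $15d$ bits. Refinement evaluates at most $m$ samples once each, and freezing evaluates at most $m$ samples twice each.
\end{proof}

\section{Error Bound}
\begin{proof}[Proof of \cref{lem:pool}]
Let $\E'$ denote expectation given the anchors and $U$.

\paragraph{Step 1: moments.}
Fix a worker and drop its index. Let $\Sigma$ be the covariance of its minibatch gradient, so that $\operatorname{tr}\Sigma\le dh^2$, and let $U_j$ be the $j$th row of $U$. Under $\E'$, the vectors $q^1,q^2,q^3$ are i.i.d.\ with mean $\mu=U\nabla f(\bar x)/h$. Their $j$th coordinate has variance at most
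\[
\tau_j^2:=1+U_j\Sigma U_j^\top/h^2,\qquad\text{and}\qquad \textstyle\sum_j\tau_j^2\le2d .
\]
For a unit vector $w$, averaging over the signs gives $\E(U_jw)^4\le3(\sum_lW_{jl}^2w_l^2)^2\le12/d^2$. The signs are independent of the anchors. Diagonalizing $\Sigma$ and applying Minkowski's inequality, we get $\E\tau_j^4\le(1+\sqrt{12})^2<20$, and so $\E\tau_j^3\le10$.

The median deviates from $\mu_j$ by more than $t$ only if two of the three values do. By Chebyshev's inequality, this has probability at most $3(\tau_j/t)^4$. Integrating gives $\E'|c_j-\mu_j|^3\le10\tau_j^3$. Since $c_j$ lies between $q^1_j$ and $q^2_j$, we also have
\begin{equation}\label{eq:second}
\E'\norm r^2\le4d,\qquad \E'\norm{c-\mu}^2\le4d .
\end{equation}
An upload has length at most $b(d+1)+\norm r_1+2d$. As $\E b=2$ and $\E\norm r_1\le2d$, its expected length is at most $6d+2$.

\paragraph{Step 2: the random modulus.}
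For an integer $v$, the difference $[v]_b-[v]_{b-1}$ is a multiple of $2^{b-1}$ of magnitude less than $2^b$. It therefore has magnitude at most $2^{b-1}$, and it vanishes if $|v|<2^{b-2}$. Averaging over $b_i$ alone,
\begin{equation}\label{eq:X}
\E_{b_i}X^i_j=[v^i_j]_H,\qquad
\E_{b_i}(X^i_j)^2\le\sum_{b\le H,\ 2^b\le4|v^i_j|}\frac{8^b}4\le\min\{19|v^i_j|^3,\ 3M^3\}.
\end{equation}
Moreover $|[v]_H|\le|v|$, and $[v]_H=v$ if $|v|<2^{H-1}$. Hence
\begin{equation}\label{eq:trunc}
(v-[v]_H)^2\le4v^2\,\mathbf 1\{|v|\ge2^{H-1}\}\le8|v|^3/M .
\end{equation}

\paragraph{Step 3: the error.}
Let $Y=U(\hat g-\nabla f(\bar x\up1))/h$, and let $\mu$ and $\tau_j$ refer to the leader. Suppose first that the anchors agree. Since $c^1+v^i+r^i=q^{i,1}$,
\[
Y=\frac1{|\cG|}\sum_i(q^{i,1}-\mu)+\frac1{|\cG|}\sum_i(X^i-[v^i]_H)+\frac1{|\cG|}\sum_i([v^i]_H-v^i).
\]
By Step 1, $\E'|v^i_j|^3\le80\tau_j^3$. The terms of the first sum are independent and centered. So are those of the second, given all the $q^{i,a}$. For the third we use Jensen's inequality and \eqref{eq:trunc}. Together with \eqref{eq:X}, this gives
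\[
\E'Y_j^2\le3\,(1+19\cdot80+8\cdot80)\,\tau_j^3/|\cG|\le6500\,\tau_j^3/|\cG| .
\]
If the anchors disagree, write $Y=(c^1-\mu)+\frac1{|\cG|}\sum_i(X^i+r^i)$. The bounds \eqref{eq:second} and \eqref{eq:X} hold for arbitrary anchors, so $\E'\norm Y^2\le3(8d+3dM^3)\le12dM^3$. Altogether
\[
\E\norm Y^2\le65000\,d/|\cG|+12d/M\le C_0\,d/|\cG| .
\]
Multiplying by $h^2=\sigma^2/(md)$ finishes the proof.
\end{proof}

\section{Loss Bound}\label{app:loss}
\begin{proof}[Proof of \cref{thm:main}]
Stage $s$ uses the stepsize of \cref{lem:sgd}, with $\bar\nu_0=\sigma$ and $\bar\nu_s^2=60L\eps_{s-1}+3C_0\sigma^2/(M_sm_s)$ for $s\ge1$. Since $m_s\ge2^{s-S}n/24$,
\begin{equation}\label{eq:budget}
\frac{LD^2}{m_s}\le24\cdot2^{S-s}A,\qquad \frac{\sigma D}{\sqrt{Mm_s}}\le\frac{\sigma D}{\sqrt{M_sm_s}}\le7\cdot2^{S-s}B .
\end{equation}
For $C\ge24$, the value $\eps_s$ thus meets the lower bound required by \cref{thm:share}. Also $\norm{x_s}\le D$. We prove by induction that $\E\Delta(x_s)\le\eps_s$.

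For $s=0$, \eqref{eq:self} shows that \cref{lem:sgd} applies with $\beta=0$ and $\nu=\sigma$. Since $\phi_0=\sigma D/\sqrt n$, we get $\E\Delta(x_0)\le144\cdot2^S(A+\phi_0)$, which suffices if $C\ge144$.

For $s\ge1$, let $\bar x=\bar x\up1_{s-1}$ and $\beta=\norm{\hat g-\nabla f(\bar x)}$. By \cref{thm:share}, $\E\Delta(\bar x)\le10\eps_{s-1}$, and the anchors agree with probability at least $1-M^{-4}$. By \cref{lem:pool}, $\E\beta^2\le C_0\sigma^2/(M_sm_s)$. The direction \eqref{eq:vr} equals
\[
\big[\nabla f(w_t;z_t)-\nabla f(\xs;z_t)\big]-\big[\nabla f(\bar x;z_t)-\nabla f(\xs;z_t)-\nabla f(\bar x)\big]+\big[\hat g-\nabla f(\bar x)\big].
\]
Its bias has norm $\beta$. The middle bracket is centered, so by \eqref{eq:self} the second moment of the direction is at most $6L\Delta(w_t)+6L\Delta(\bar x)+3\beta^2$. \Cref{lem:sgd} gives
\[
\E\Delta(x_s)\le\frac{6LD^2}{m_s}+2\sqrt{\frac{60LD^2\eps_{s-1}}{m_s}}+\frac{8\sqrt{C_0}\,\sigma D}{\sqrt{M_sm_s}} .
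\]
By \eqref{eq:budget} and the identity $A\phi_{s-1}=\phi_s^2$,
\[
\frac{LD^2\eps_{s-1}}{m_s}\le48C\,4^{S-s}A(A+B+\phi_{s-1})\le48C\,4^{S-s}(A+B+\phi_s)^2 .
\]
Hence $\E\Delta(x_s)\le C_1(1+\sqrt C)\,2^{S-s}(A+B+\phi_s)$ for an absolute constant $C_1$ that does not depend on $C$. This is at most $\eps_s$ once $C$ is large enough.

The last call to \textsc{Share} does not use the earlier anchors. By \cref{thm:share}, the method is a $(10\eps_S,\delta)$-protocol.

In stage $s$, a worker draws at most $(3+1+2)m_s$ samples. Pooling, the leader's SGD, encoding and decoding take parallel time at most $(3+2+3+3)m_s$. Since $\sum_sm_s\le n/6$, the totals are at most $n$ and $2n$. Each worker other than the leader belongs to at most one group. The broadcasts consist of $S+1$ messages of \textsc{Share} and $Sd$ signs, which gives the stated length.

Finally, $\phi_S=A^{1-t}(\sqrt MB)^t$ with $t=2^{-S}$. In case (i) we have $A\sqrt M\le B$, so $A\le B$ and $\phi_1\le B$. In case (ii) we have $\log_2M\le2^S\le2\log_2M$, so $n\ge12\cdot2^S$ and $\phi_S\le\sqrt2\,(A+B)$.
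\end{proof}

\section{Communication Bounds}
\begin{proof}[Proof of \cref{thm:lower}]
For $0<\lambda\le L$ and $\theta$ in the cube $Q=[-D/\sqrt d,D/\sqrt d]^d$, take
\[
f(x;z)=\tfrac\lambda2\norm{x-z}^2,\qquad z\sim\mathcal N\big(\theta,\tfrac{\sigma^2}{\lambda^2d}I\big).
\]
The assumptions hold and $\Delta(x)=\frac\lambda2\norm{x-\theta}^2$, so $\E\norm{x\up1_{\rm out}-\theta}^2\le2\eps/\lambda$. Let $Z_i$ be the $n$ samples of worker $i$. Their mean is $\theta+\nu\zeta_i$, where $\zeta_i\sim\mathcal N(0,I)$ and $\nu^2=\sigma^2/(\lambda^2dn)$.

Let $\omega$ collect all coins. For fixed $\omega$, the inputs $(Z_1,\dots,Z_M)$ that produce a given transcript form a product set, because each message constrains only its sender's data. We also use that the entropy of a prefix-free string is at most its expected length.

\paragraph{Part (a).}
We use the van Trees argument, following \citet{barnes}. Let $\lambda=40\eps/D^2$, and draw $\theta$ from the density $\varphi\propto\prod_j\cos^2(\pi\sqrt d\,\theta_j/(2D))$ on $Q$. It satisfies $\E\norm{\nabla\ln\varphi}^2=\pi^2d^2/D^2$. Let $\hat x$ be the projection of $x\up1_{\rm out}$ onto $Q$, so that $\E\norm{\hat x-\theta}^2\le D^2/20$. Integration by parts in $\theta$ gives
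\[
d=\E\Big\langle\hat x-\theta,\ \nabla\ln\varphi(\theta)+\frac1\nu\sum_i\zeta_i\Big\rangle .
\]
Let $V$ be the sequence of uploads. Since $\hat x$ is a function of $(\omega,Z_1,V)$, we may replace $\zeta_i$ by $\mu_i=\E[\zeta_i\mid\theta,\omega,Z_1,V]$. Note that $\mu_1=\zeta_1$.

Fix $(\theta,\omega,Z_1)$. Then $V$ determines the transcript, so $\zeta_2,\dots,\zeta_M$ remain independent given $V$. Hence $\mu_2,\dots,\mu_M$ are centered and pairwise orthogonal in expectation. Stack them into $\mu(V)$, and stack $\zeta_2,\dots,\zeta_M$ into $\zeta$. For each value $v$ of $V$, Jensen's inequality gives
\[
e^{\norm{\mu(v)}^2}\le\E\big[e^{\ip{\mu(v)}{\zeta}}\mid V=v\big]\le e^{\norm{\mu(v)}^2/2}\big/\Pr[V=v].
\]
So $\norm{\mu(v)}^2\le2\ln(1/\Pr[V=v])$. Averaging, $\E\norm{\sum_i\mu_i}^2\le d+2B_\uparrow$. The sum $\sum_i\mu_i$ is centered given $\theta$, so the Cauchy--Schwarz inequality yields
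\[
d^2\le\frac{D^2}{20}\Big(\frac{\pi^2d^2}{D^2}+\frac{d+2B_\uparrow}{\nu^2}\Big).
\]
Therefore $d+2B_\uparrow\ge10d^2\nu^2/D^2=d\sigma^2D^2/(160\,n\eps^2)$.

\paragraph{An information bound.}
From now on $\theta$ is uniform on $Q$. By Markov's inequality and $\delta\le1/4$, each worker satisfies $\norm{x\up i_{\rm out}-\theta}^2\le8\eps/\lambda$ with probability at least $1/2$. A ball of radius $t$ has volume at most $(2\pi et^2/d)^{d/2}$. If the output were independent of $\theta$, the same event would thus have probability at most $(35\eps/(\lambda D^2))^{d/2}$. Applying the data processing inequality to the indicator of this event gives
\begin{equation}\label{eq:fano}
I(\theta;x\up i_{\rm out})\ge\frac d4\log_2\frac{\lambda D^2}{35\,\eps}-1 .
\end{equation}

\paragraph{Part (b).}
Let $\lambda=\sigma/(D\sqrt n)$, so that $\nu^2=D^2/d$. Each $\theta_j$ has variance $D^2/(3d)$, and hence $I(\theta;Z_2)\le\frac d2\log_2\frac43$. The output of worker $2$ is a function of $Z_2$, $\omega$ and the broadcasts, so $I(\theta;x\up2_{\rm out})\le I(\theta;Z_2)+B_\downarrow$. Combine this with \eqref{eq:fano} and $35\cdot\frac{16}9<64$.

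\paragraph{Part (c).}
Let $\lambda=L$. If $x\up1_{\rm out}$ is almost surely a function of $\omega$ and the transcript, then $I(\theta;x\up1_{\rm out})\le B_\uparrow+B_\downarrow$, and \eqref{eq:fano} gives the claim.

It remains to see that $\delta=0$ forces this. Take $\theta=0$ and condition on $\omega$ and the transcript. By the product structure, $x\up1_{\rm out}$ and $x\up2_{\rm out}$ are independent. They are also equal almost surely, so both are almost surely constant. Thus, under $\theta=0$, the leader's output coincides almost surely with a fixed function of $\omega$ and the transcript. The Gaussian laws of the data have the same null sets for all $\theta$, so it coincides with that function under every $\theta$.
\end{proof}

\end{document}
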